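# Spare Capacity and the Optimality of Inelastic-First for Partially Elastic Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster of $k$ servers receives two Poisson streams of jobs with unknown, exponentially distributed sizes. *Inelastic* jobs use one server. *Elastic* jobs, which are at least as large on average, speed up linearly on up to $c$ servers. For $c=k$, Berg, Harchol-Balter, Moseley, Wang and Whitehouse proved that *Inelastic-First* minimizes mean response time at every load $\rho<1$. They left the case $c<k$ open.

We determine, up to an absolute constant, how much spare capacity $s=k(1-\rho)$ their theorem needs when $2\le c<k$. If $s\le\frac15\sqrt{k/c}$, we construct a workload on which Inelastic-First is not optimal, even for $c=k-1$. If $s\ge\min\{2k/c,\,336\sqrt{k/c}\}$, it is exactly optimal for every traffic mix and every such pair of mean sizes. We also show that no such guarantee exists for three classes. At every positive load there is a three-class system in which wider jobs are larger on average, yet serving narrower jobs first is not optimal.

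## 1 Introduction

### 1.1 Motivation

Exact optimality results are rare in multiserver scheduling with arrivals. The theorem of Berg et al. [1] is one of them, and its policy is simple: give each inelastic job a server, and let elastic jobs have what remains. The theorem assumes that a single elastic job can fill the cluster. In a large cluster, even a highly parallel job may be limited to a small share of the servers. The conclusion of [1] asks what happens then.

### 1.2 The Problem

We limit each elastic job to $c$ servers and keep the assumption that elastic jobs are at least as large on average. Inelastic-First (IF) then favors the jobs that are both smaller and less parallelizable, so the two usual scheduling principles agree.

There is nevertheless a reason to deviate. Delaying an inelastic job can let an elastic job run at full speed now, while the delayed job later uses a server that the elastic job could not have used. The capacity saved becomes more valuable as the load rises. We ask how high the load must be before this deviation can pay off.

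### 1.3 Our Contributions

Let $s^*(k,c)$ be the least number such that IF is optimal on every workload with spare capacity above $s^*(k,c)$ and elastic jobs at least as large on average. The result of [1] says that $s^*(k,k)=0$. Our main result is

$$
\tfrac15\sqrt{k/c}\;\le\; s^*(k,c)\;\le\;\min\left\{2k/c,\;336\sqrt{k/c}\right\}\qquad(2\le c<k).
$$

- Section 4.1 gives a sufficient condition for optimality in terms of the response time of one lowest-priority job. It implies that IF is optimal whenever $\rho\le1-2/c$.
- Section 4.2 shows that $336\sqrt{k/c}$ spare servers suffice for $c\ge2$.
- Section 4.3 proves the lower bound. Thus $c=k$ is the only width for which the theorem of [1] holds at all loads.
- Section 5 gives three-class counterexamples at every positive load.

The counterexamples establish strict suboptimality. We do not claim that the loss is large.

## 2 Our Model

There are $k$ unit-speed servers. Class $m$ has Poisson arrival rate $\lambda_m$, independent $\mathrm{Exp}(\mu_m)$ sizes, and integer *width* $c_m\le k$. A job given $u\le c_m$ servers is processed at rate $u$. Allocations may be fractional and may change at any time. A policy sees classes but not sizes, and may be randomized and history dependent.

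The state is the vector $y$ of job counts, and $N$ is their sum. An allocation $(u_m)$ is feasible if $0\le u_m\le c_my_m$ and $\sum u_m\le k$. It is *work conserving* if $\sum u_m=\min\{k,\sum c_my_m\}$. We assume positive spare capacity,

$$s=k-\sum_m\lambda_m/\mu_m=k(1-\rho)>0.$$

We minimize the long-run average of $\mathbb E[N]$. By Little's Law, this is the mean response time objective.

Until Section 5, class 1 is inelastic ($c_1=1$), class 2 is elastic ($c_2=c$), and $\mu_1\ge\mu_2$. We choose the time unit so that

$$\mu_2=1,\qquad\mu_1=r\ge1,\qquad\lambda_1=ra,\qquad\lambda_2=b,\qquad s=k-a-b.$$

In state $y=(i,j)$, IF allocates $u_1=\min\{i,k\}$ and $u_2=\min\{cj,k-u_1\}$. Define

$$I=(k-i-cj)^+,\qquad q=\min\{c,I\},\qquad S=\{y:I\ge c\}.$$

Here $I$ counts idle servers, and $q$ is the service that one extra elastic job would receive. The set $S$ consists of the states where that job would run at full speed. We write $\mathcal L$ for the generator under IF and $e_m$ for the unit vectors.

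## 3 Prior Work

The closest work is [1] and its multiclass sequel [2]. The sequel studies *Least-Parallelizable-First* (LPF), which gives priority to narrower classes and equals IF in our two-class model. It proves that LPF is exactly optimal when all classes have the same exponential size distribution.

For unequal means, the optimality results of [2] are asymptotic, with the class mix and size distributions held fixed. LPF is asymptotically optimal when $s=\omega(\sqrt{k\log k})$, and priority to smaller expected size is asymptotically optimal when $s=o(1)$. Recent work on related models also concerns limits, either mean-field [3] or heavy-traffic [4]. Our optimality results require the wider class to be at least as large on average. They are exact for finite $k$ and uniform in the mix and the size ratio.

We check a priority rule by comparing differences of its value function. This method is classical for exponential jobs on parallel machines; see Weiss and Pinedo [5] and Kämpke [6]. Chang, Nelson and Pinedo [7] found threshold structure for two weighted classes of sequential jobs without arrivals. We also use standard drift methods [8, 9]. The new ingredients are the cancellation in equation (3) and the bounds of Section 4.2.

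## 4 Optimality Results

**Why the sample path argument does not extend.** The proof in [1] shows that IF never falls behind in total work. This is false for $c<k$. Take $k=3$, $c=2$, two inelastic jobs of size 1, and one elastic job of size 4. Running the inelastic jobs consecutively on one server clears the system at time 2, when IF still has one unit of work.

**Road map.** We derive an equation for the advantage of giving a server to an inelastic job. The equation has one negative term. We bound this term first pointwise and then on average over time. Finally, we construct a workload where it dominates.

We use two standard tools, both proved in the appendix.

**Lemma 1.** *Consider a class priority policy for any number of classes, with generator $\mathcal L$ and stationary mean job count $\bar N$. There is a function $V$ of polynomial growth with $V(0)=0$ and $\mathcal LV+N=\bar N$. Each $V(y)$ is continuous in the arrival rates, including where some but not all of them vanish. Put $g_m(y)=\mu_m(V(y)-V(y-e_m))$.*

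*(a) If the priority allocation maximizes $\sum u_mg_m$ in every state, the policy is optimal.*

*(b) If all arrival rates are positive, and another work-conserving allocation gives a larger sum in some state, the policy is not optimal.*

Define three operators, the last two on states with $i\ge1$:

$$
\mathcal L_Ef=\mathcal Lf-qf,\qquad
\mathcal L_If(y)=\mathcal Lf(y)-r\mathbf 1_{\{i\le k\}}f(y-e_1),\qquad
\mathcal Kf=\mathcal L_If-(q-\mathbf 1_S)f.
$$

Each generates a killed Markov chain. In $\mathcal L_I$, the departure of one tagged inelastic job kills the chain, and the values $f(0,j)$ cancel.

**Lemma 2.** *Let $\mathcal A$ be one of these three operators. If $f$ has polynomial growth and $\mathcal Af\le0$, then $f\ge0$ on the domain of $\mathcal A$.*

### 4.1 Optimality when $s\ge 2k/c$

Let $V$ be the value function of IF, and set

$$F(y)=r\big(V(y)-V(y-e_1)\big),\qquad G(y)=V(y+e_2)-V(y),\qquad D(y)=F(y+e_2)-G(y).$$

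Thus $D(y)$ is $g_1-g_2$ in state $y+e_2$. The two classes compete for servers in that state exactly when $i\ge1$ and $y\notin S$.

**Lemma 3.** *The following equations hold, the last two for $i\ge1$:*

$$\mathcal L_EG+1=0,\tag{1}$$

$$\mathcal L_IF+r+r\mathbf 1_{\{i\le k<i+cj\}}G(y-e_1-e_2)=0,\tag{2}$$

$$\mathcal KD+(q-\mathbf 1_S)F+(r-1)(1-\mathbf 1_SG)=0.\tag{3}$$

*Moreover $F\ge1$, and*

$$0\le G(i,j)\le (i/r+j+k/c)/s.\tag{4}$$

*Proof.* Adding an elastic job raises $u_2$ by $q$. Removing an inelastic job lowers $u_1$ by $\mathbf 1_{\{i\le k\}}$ and raises $u_2$ by $\mathbf 1_{\{i\le k<i+cj\}}$. Taking the corresponding differences of $\mathcal LV+N=\bar N$ gives (1) and (2).

Evaluate (2) at $y+e_2$, where its indicator equals $\mathbf 1_{\{i\le k\}}-\mathbf 1_S(y)$. Subtracting (1) gives

$$\mathcal L_ID-qD+qF+(r-1)-r\mathbf 1_SG(y-e_1)=0.$$

The definitions give $F(y+e_2)-F(y)=r(G(y)-G(y-e_1))$, so

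$$rG(y-e_1)=(r-1)G(y)+F(y)-D(y).$$

Substituting this proves (3).

Lemma 2 applied to $G$ gives $G\ge0$. Applied to $F-1$, it then gives $F\ge1$. Finally, $\mathcal L(i/r+j)=I-s$ and $I\le qk/c$. Hence the right side $\hat G$ of (4) satisfies $\mathcal L_E\hat G+1\le0$, and Lemma 2 applies to $\hat G-G$. ∎

By (1), $G(y)$ is the mean response time of an extra elastic job that uses only idle servers. The only negative source term in (3) is $-(r-1)\mathbf 1_SG$. It vanishes if $r=1$. It also vanishes if $c=k$, since $S$ then contains no state with $i\ge1$. These are the two cases in which exact optimality was known.

**Lemma 4.** *IF is optimal if there is a bounded function $\varphi$ on $\{i\ge1\}$ such that $\varphi\le1$ outside $S$ and*

$$\mathcal K\varphi+r\mathbf 1_SG\le r\mathbf 1_{\{i>k\}}.\tag{5}$$

*Proof.* We have $\mathcal K1=-r\mathbf 1_{\{i\le k\}}-(q-\mathbf 1_S)$. Together with (3) and (5), this gives

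$$\mathcal K\big[D-(1-1/r)(1-\varphi)\big]\le-(q-\mathbf 1_S)(F-1+1/r)\le0.$$

By Lemma 2, $D\ge(1-1/r)(1-\varphi)$, which is nonnegative outside $S$. So $g_1,g_2\ge0$ everywhere, and $g_1\ge g_2$ wherever the classes compete. Lemma 1(a) applies. ∎

**Theorem 5.** *If $\mu_1\ge\mu_2$ and $s\ge2k/c$, then IF is optimal.*

*Proof.* On $S$ we have $i+cj\le k$, so (4) gives

$$rG\le\frac{k}{cs}\big(\max\{r,c\}+r\big)\le r+c-1.$$

Hence $\varphi\equiv1$ satisfies (5). ∎

### 4.2 Optimality when $s\ge336\sqrt{k/c}$

**Theorem 6.** *If $\mu_1\ge\mu_2$, $c\ge2$ and $s\ge336\sqrt{k/c}$, then IF is optimal.*

At these loads $G$ can be large on $S$. Lemma 7 shows that this happens only where the demand for servers has a strong upward drift. Such a drift also pushes the chain out of $S$. Lemma 8 uses this to bound the total contribution of these states.

**Notation.** Assume the hypotheses of Theorem 6, and let

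$$\sigma=\sqrt{kc},\qquad M=\max\{r,c\},\qquad n=\min\{r,c\},\qquad\theta=1-\frac nM,\qquad\delta=\frac{3}{2cs}.$$

Note that $c\le\sigma$, $Mn=rc$, $M\le r+c-1$ and $k/\sigma\le\min\{\sigma,s/12\}$.

Let $v=i+cj-k$ be the excess demand. We also track the demand and allocation of the class that takes longer at full width, centered at its load:

$$
(z,\hat z)=\begin{cases}(cj-b,\;u_2-b)&\text{if }r\ge c,\\(i-a,\;u_1-a)&\text{if }r<c.\end{cases}
$$

Then $0\le z-\hat z\le v^+$. With $\eta=(M-n)z-Ms$, direct calculation gives $\mathcal Lz=-n\hat z$ and

$$\mathcal Lv=M(I-s+\theta\hat z)=MI+\eta-(M-n)(z-\hat z).\tag{6}$$

For an affine function $f$, let $\Gamma(f)$ be the sum over transitions of the rate times the squared jump of $f$. Since $a+b+u_1+u_2\le2k$,

$$\Gamma(i)\le2kr,\qquad\Gamma(z)\le2n\sigma^2,\qquad\Gamma(v)\le2M\sigma^2.$$

We use the ramps $h_\ell(t)=\int_0^t\min\{1,x^+/\ell\}\,dx$ and write $h=h_\sigma$. For affine $f$ with jumps of size at most $c$, Taylor's theorem gives

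$$\mathcal Lh_\ell(f)\le h_\ell'(f)\,\mathcal Lf+\Gamma(f)/(2\ell).\tag{7}$$

The last term can be dropped where $f\ge\ell+c$. We also use that $\mathcal L\min\{f,g\}\le\mathcal Lf$ at any state where $f\le g$.

**Lemma 7.** *On $S$, we have $rG\le\frac78(r+c-1)+\delta(18M\sigma+\eta^+)$.*

*Proof.* Let $A=h(v+3\sigma)$ and $B=h_{\sigma+s}(z+4\sigma)$, and let $\alpha,\beta\in[0,1]$ be the slopes of these two ramps at the current state. Let $R=\min\{A,h(i-a)\}$ if $r\ge c$, and $R=0$ otherwise. Set

$$U=(A+R)/M+\theta B/n\ge0.$$

By (6) and (7),

$$\mathcal LU\le\alpha(I-s)+\theta(\alpha-\beta)\hat z+E_A+E_B+\mathcal LR/M,\tag{8}$$

where the second-order terms satisfy the following bounds:

- $E_A\le\sigma$. Outside $S$ we have $v>-\sigma$, so $E_A=0$ and $\alpha=1$.
- $E_B\le\theta\sigma$, and $E_B=0$ if $z\ge s-2\sigma$. If $r<c$, then also $E_B\le k/\sigma$.

If $\hat z>0$, then $z\ge\hat z$ and $1-\beta\le(s-z)^+/s$. Hence in every state

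$$(1-\beta)\hat z\le s/4.\tag{9}$$

When $r\ge c$, we have $i-a=v+s-z$. Considering each branch of the minimum defining $R$ gives

$$
\frac{\mathcal LR}{M}\le
\begin{cases}
\alpha(I-3\theta\sigma)+E_A&\text{if }z<s-3\sigma,\\
-h'(i-a)\,(u_1-a)+k/\sigma&\text{if }z\ge s-3\sigma.
\end{cases}\tag{10}
$$

The second line is at most $k/\sigma$, because $a<k$.

*Drift outside $S$.* We claim that $E_B+\mathcal LR/M\le I+k/\sigma$. This is immediate if $r<c$. If $r\ge c$, it follows from (10) when $z<s-3\sigma$ or $z\ge s-2\sigma$. In the remaining range,

$$i-a=v+s-z>\sigma\qquad\text{and}\qquad k-a=b+s\ge s-z>2\sigma.$$

So $h'(i-a)(u_1-a)\ge\sigma\ge E_B$, which proves the claim. By (8) and (9),

$$\mathcal LU\le2I-\tfrac34s+k/\sigma\le2I-\tfrac23s\qquad\text{outside }S.$$

*Drift on $S$.* Here $\hat z=z$, and $\alpha I\le3\sigma$. If $z\le0$, then $(\alpha-\beta)z\le\beta|z|\le4\sigma$. If $z>0$, then $(\alpha-\beta)z\le\alpha(1-\beta)z\le\alpha s$ by (9). The first four terms of (8) therefore total at most $9\sigma$. The last is at most $4\sigma$ by (10). Thus

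$$\mathcal LU\le13\sigma\qquad\text{on }S.$$

*Comparison.* These two bounds show that

$$\hat G=\frac1c+\frac3{2s}\Big(U+\frac{13\sigma}c\Big)$$

satisfies $\mathcal L\hat G+1\le q\hat G$. Indeed, the left side is at most $3I/s\le I\hat G$ outside $S$, and at most $1+39\sigma/(2s)\le c\hat G$ on $S$. Lemma 2 gives $G\le\hat G$.

On $S$ we have $R\le A\le\frac52\sigma$ and $B\le\frac72\sigma+\frac s2+(z-s)^+$. Consequently,

$$U+\frac{13\sigma}c\le\frac{18\sigma}n+\frac\theta n\Big(\frac s2+(z-s)^+\Big).$$

Now use $r/n=M/c$ and $(M-n)(z-s)^+\le\eta^++ns$ to obtain

$$rG\le\frac rc+\frac{3(r+c)}{4c}+\delta(18M\sigma+\eta^+).$$

Since $c\ge2$, the first two terms total at most $\frac78r+\frac34\le\frac78(r+c-1)$. ∎

**Lemma 8.** *There is a bounded function $\psi\ge0$ with $\psi(y-e_1)\ge\psi(y)-1$ such that*

- *outside $S$, $\psi\le2\sigma$ and $\mathcal L\psi\le3r\sigma$;*
- *on $S$, $\mathcal L\psi+\eta^+\le M(\psi+7\sigma)$.*

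*Proof.* If $\eta\le3M\sigma$ throughout $S$, take $\psi=0$. Otherwise let $p(t)=\sigma-t$ for $t\le0$ and $p(t)=\sigma e^{-t/\sigma}$ for $t\ge0$. Set

$$P=p(v),\qquad Q=h(\eta/M-3\sigma),\qquad\psi=\min\{P,Q\}.$$

Then $0\le\psi\le\sigma+I$, which is bounded and is at most $2\sigma$ outside $S$. Removing an inelastic job increases $P$ and changes $Q$ by at most 1. It remains to check the drift.

*Case 1: $P\le Q$.* Then $Q>0$, so $\eta>3M\sigma$. We have $p''\le|p'|/\sigma$, and $|p'|$ changes by a factor of at most $e$ along one jump. Taylor's theorem gives

$$\mathcal L\psi\le|p'(v)|\,(3M\sigma-\mathcal Lv).$$

On $S$, $|p'|=1$ and $\mathcal Lv\ge\eta$, so $\mathcal L\psi+\eta^+\le3M\sigma$. Outside $S$, we use (6) in three subcases:

- If $r\ge c$, then $\mathcal Lv\ge\eta-rv^+$, so $\mathcal L\psi\le rv^+e^{-v^+/\sigma}\le r\sigma$.
- If $r<c$ and $i\le k$, then $z=\hat z$ and $\mathcal Lv\ge\eta$, so $\mathcal L\psi\le0$.
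- If $r<c$ and $i>k$, then $\mathcal Lv=(M-n)(k-a)-Ms\ge\max_S\eta>3M\sigma$, so $\mathcal L\psi\le0$.

*Case 2: $Q<P$.* Let $\omega=h'(\eta/M-3\sigma)$. If $\omega>0$, then $z>0$, so $-\hat z\le v^+$. By (7),

$$\mathcal L\psi\le n\omega v^++n\sigma.$$

The ramp satisfies $(h')^2\le2h/\sigma$. For $v\ge0$ this gives $\omega^2\le2P/\sigma=2e^{-v/\sigma}$, and hence $\omega v^+\le2\sigma$. Therefore $\mathcal L\psi\le3n\sigma$. Also $h(t)\ge t-\sigma/2$, so $\eta^+\le M(\psi+4\sigma)$. Both drift bounds follow. ∎

*Proof of Theorem 6.* We apply Lemma 4 with

$$\varphi=\tfrac78+\delta(\psi+26\sigma).$$

Outside $S$,

$$\varphi\le\tfrac78+28\delta\sigma=\tfrac78+42\sqrt{k/c}\,/s\le1.$$

There we also have $\mathcal L\varphi\le3\delta r\sigma\le r/8$. This gives (5) directly when $i>k$. When $i\le k$, it gives (5) because $\varphi(y-e_1)\ge\frac78$.

On $S$, Lemmas 7 and 8 give

$$
\begin{aligned}
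\mathcal L\varphi+rG&\le\tfrac78(r+c-1)+\delta M(\psi+25\sigma)\\
&\le(r+c-1)(\varphi-\delta)\\
&\le r\varphi(y-e_1)+(c-1)\varphi(y).
\end{aligned}
$$

This is (5) on $S$. ∎

### 4.3 Failure when $s\le\frac15\sqrt{k/c}$

In the counterexample, inelastic jobs are very small and elastic jobs supply almost all the load.

**Theorem 9.** *Let $1\le c<k$ and $0<s\le\frac15\sqrt{k/c}$. Take*

$$\mu_1=r,\qquad\lambda_1=1,\qquad\mu_2=1,\qquad\lambda_2=k-s-1/r.$$

*This workload has spare capacity $s$, and IF is not optimal for any sufficiently large $r$.*

*Proof.* Let $J=\lfloor(k-1)/c\rfloor$ and $m=k-cJ$. Then $1\le m\le c$, and $J\ge1$ because $c<k$. In state $(m+1,J)$ the demand is $k+1$, and IF allocates $(m+1,cJ-1)$. We show that allocating $(m,cJ)$ is better. By Lemma 1(b), it suffices to prove $D(m+1,J-1)<0$.

*Step 1: passing to the limit.* Let $r\ge2$, so that $a=1/r\le\frac12$. The function

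$$f=(2+2k/s)\,i+(j+2k)/s$$

satisfies $\mathcal Lf\le-r$ for $i\ge1$. By (4), $f(y-e_1)\ge G(y-e_1-e_2)$ whenever the indicator in (2) is nonzero. Thus $\mathcal L_I(f-F)\le0$, and $F\le f$.

So $F$ and $G$ are bounded at each state, uniformly in $r$. Write $\mathcal LV+N=\bar N$ as

$$i+j+aF(i+1,j)-u_1F(i,j)+bG(i,j)-u_2G(i,j-1)=\bar N,\tag{11}$$

omitting terms whose coefficient is zero. This shows that $\bar N$ is bounded too. Every sequence $r\to\infty$ therefore has a subsequence along which $F$, $G$ and $\bar N$ converge pointwise. It suffices to prove that $D(m+1,J-1)$ has a negative limit along each such subsequence.

Since $G(i,j)-G(i-1,j)=(F(i,j+1)-F(i,j))/r$, the limit $G_j\ge0$ of $G(i,j)$ does not depend on $i$. From now on $b=k-s$ and $\bar N$ denote their limits. At $i=0$, (11) becomes

$$bG_j-\min\{cj,k\}\,G_{j-1}=\bar N-j.\tag{12}$$

Let $\gamma=G_{J-1}$. Comparing (11) at $(m+1,J)$ with (12) at $J$ shows that $(m+1)F(m+1,J)\to m+1+\gamma$. Hence

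$$D(m+1,J-1)\to1-\frac m{m+1}\gamma.$$

It remains to prove $\gamma>2$.

*Step 2: a lower bound on $\gamma$.* For $j\ge J$, the solutions of (12) have the form

$$G_j=(j+k/s-\bar N)/s+C(k/b)^j.$$

By (4), $C=0$. Substituting $G_J$ into (12) at $j=J$ gives

$$\bar N-J=\frac bs-\frac{cJ}{k}\,s\gamma\ge\frac bs-s\gamma.$$

For $j\le J-1$, (12) now implies $kG_j\ge cjG_{j-1}+k/s-s\gamma$. Put $\kappa=k/c$ and iterate from $j=0$:

$$\gamma\ge\Sigma\Big(\frac1s-\frac{s\gamma}k\Big),\qquad\text{where }\ \Sigma=\sum_{t\ge0}\prod_{l=1}^t\frac{(J-l)^+}{\kappa}.\tag{13}$$

Since $J\ge\kappa-1$, the $t$th product is at least $1-t(t+3)/(2\kappa)$. Summing over $t<T=\lfloor\sqrt\kappa\rfloor$ gives

$$\Sigma\ge T-\frac{(T-1)(T+4)}{6T}\ge\frac{T+1}2>\frac{\sqrt\kappa}2.$$

If $\gamma\le2$, then (13) and $s^2\le\kappa/25\le k/25$ give

$$\gamma\ge\frac{\sqrt\kappa}{2s}\Big(1-\frac{2s^2}k\Big)\ge\frac52\cdot\frac{23}{25}>2,$$

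a contradiction. ∎

## 5 Failure with Three Classes

Theorem 5 says that, for two classes, any fixed load is safe once $c$ is large enough. With three classes this is false. Jobs of width 1 can occupy most of the cluster for a time that is long compared with the running times of the other jobs. During that time, the two wider classes share a small, overloaded system.

**Theorem 10.** *Fix $\rho\in(0,1)$ and an integer $d\ge2$. There is a three-class system with load $\rho$, positive arrival rates and $\mu_1>\mu_2>\mu_3$ on which LPF is not optimal. Its widths satisfy $1=c_1<c_2<c_3<k$, and consecutive widths differ by a factor of at least $d$.*

*Proof.* Fix an integer $K\ge2(d+2)/\rho$. For a large integer $w$, take

$$k=Kw,\qquad(c_1,c_2,c_3)=(1,w,dw),\qquad(\mu_1,\mu_2,\mu_3)=(2,1,w^{-1/2}).$$

Let the loads $\lambda_m/\mu_m$ be $\varepsilon$, $\varepsilon$ and $\rho k-2\varepsilon$. Consider the state

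$$x=(k-(d+1)w,\;2,\;1).$$

Here it is feasible to move $w$ servers from class 2 to class 3. By Lemma 1(b) and continuity in $\varepsilon$, it suffices to prove $g_3(x)>g_2(x)$ at $\varepsilon=0$. Constants below depend only on $\rho$, $d$ and $K$.

As in (1), $g_3(y)/\mu_3$ is the mean response time of one class-3 job of $y$ when it is given lowest priority. It is nondecreasing in $y$. Indeed, two ordered LPF chains can be coupled to stay ordered, because a class with equal counts in both receives no more service in the larger state. The larger chain then always has no more idle servers than the smaller. The argument for (4) also gives

$$g_3(y)\le\big(\mu_3(y_1+y_2)+y_3+K\big)/s.\tag{14}$$

*A lower bound on $g_3(x)$.* Let $\tau$ be the time of the $w$th class-1 departure. Then $\mathbb E\tau\ge w/(2k)=1/(2K)$. Before $\tau$, class 3 has at most $(d+2)w$ servers, so its departure rate is at most $\lambda_3/2$. Generate these departures by thinning an independent Poisson clock of rate $\lambda_3/2$.

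With probability $(2/3)^2\cdot(1/2)=2/9$, two arrivals precede the first tick, and subsequent ticks never outnumber subsequent arrivals. This event is independent of $\tau$. On it, the tagged job has at least two class-3 jobs ahead of it from the second arrival until $\tau$. They demand $2dw\ge(d+2)w$ servers, so the tagged job survives until $\tau$. Hence

$$g_3(x)\ge\frac1{9K\sqrt w}.\tag{15}$$

*An upper bound on $g_2(x)$.* Tag a class-2 job. Starting from $x$, it always runs at full width and so finishes at rate $w$. Let $Y$ be the state just before it finishes, and let $\xi\in[0,w]$ be the number of its servers that pass to class 3. Taking the class-2 difference of $\mathcal LV+N=\bar N$, as in (2), and applying Dynkin's formula gives

$$g_2(x)=\frac1w+\mathbb E\Big[\frac\xi w\,g_3(Y-e_2)\Big],$$

where the integrand is zero if $\xi=0$.

Let $Z$ count the arrivals before the tagged job finishes, so that $\mathbb EZ=\lambda_3/w=O(w^{-1/2})$. If $Z=0$, then $Y\le x$. If, in addition, the other class-2 job finishes first, then the demand at $Y$ is at most $k$ and $\xi=0$. The tagged job finishes first with probability $1/2$. So the event $Z=0$ contributes at most $g_3(x)/2$ to the expectation.

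If $Z\ge1$, then (14) bounds the integrand by $O(Z/\sqrt w)$. This event contributes $O(1/w)$. Therefore

$$g_2(x)\le\tfrac12g_3(x)+O(1/w).$$

By (15), this is less than $g_3(x)$ for large $w$. ∎

## 6 Conclusion

For two exponential classes with $\mu_1\ge\mu_2$ and $2\le c<k$, the spare capacity that guarantees exact optimality of Inelastic-First is $\Theta(\sqrt{k/c})$. In particular, if an elastic job can use a fixed fraction of the cluster, a constant number of spare servers suffices. For three classes, no positive load and no separation of widths guarantees the optimality of LPF.

Several questions remain. Our constants $1/5$ and $336$ are far apart. The upper bounds say nothing for $c=1$, although Theorem 9 covers that case. We also do not determine the optimal policy below the threshold, or how much it gains over IF.

## Appendix

### A Value Functions and Idling Policies

*Proof of Lemma 1.* Let $W=\sum y_m/\mu_m$. Under any work-conserving policy, $W$ has bounded jumps, bounded transition rates, and drift $-s$ outside a finite set. For small $t>0$, the drift of $e^{tW}$ outside that set is therefore at most a negative constant times $e^{tW}$. So every moment of $N$ is bounded uniformly in time.

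From the finite set, the system empties within unit time with probability bounded below. Hence the emptying time $\tau_0$ has an exponential moment [8]. These bounds are locally uniform in the arrival rates.

Under the priority policy,

$$V(y)=\mathbb E_y\int_0^{\tau_0}(N-\bar N)\,dt$$

solves $\mathcal LV+N=\bar N$. Since $W^2$ has drift at most $-sW$ outside a finite set, $|V|=O(1+W^2)$ [9]. For continuity, couple two systems with nearby arrival rates until their first unmatched arrival. The exponential moments make the costs accumulated before emptying uniformly integrable. Thus $\bar N$ and $V(y)$ are continuous.

(a) We first reduce to work-conserving competitors. Given any policy, simulate a shadow copy of it on the same arrivals. Give each real class the smaller of its demand and its shadow allocation, and then fill the remaining servers as far as possible. When a class has equal counts in both systems, its real departure rate is at least its shadow rate. Departures can therefore be coupled so that the real counts never exceed the shadow counts.

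Let $\mathcal L^u$ be the generator under allocation $u$. The hypothesis gives $\mathcal L^uV+N\ge\bar N$ for every feasible $u$. By Dynkin's formula, the state process $Y_t$ of a work-conserving competitor satisfies

$$\mathbb E\int_0^TN\,dt\ge\bar NT+V(Y_0)-\mathbb EV(Y_T).$$

The last term is bounded in $T$. Dividing by $T$ proves optimality.

(b) Change the allocation in that one state only. The new chain is irreducible and has a stationary law $\pi'$ with all moments finite. Its generator $\mathcal L'$ satisfies $\mathbb E_{\pi'}[\mathcal L'V]=0$. Hence

$$\mathbb E_{\pi'}[N]-\bar N=\mathbb E_{\pi'}[\mathcal L'V-\mathcal LV]<0.\qquad∎$$

### B The Comparison Principle

*Proof of Lemma 2.* In each case the killing time $\tau$ has an exponential tail. The chain of $\mathcal L_E$ is killed at rate $c$ in the empty state, and its return times to that state have exponential moments. The chains of $\mathcal L_I$ and $\mathcal K$ are killed no later than a coupled, stable $M/M/k$ queue of inelastic jobs empties.

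Dynkin's formula gives $f(y)\ge\mathbb E_y[f(Y_t);\,\tau>t]$. The state grows only through Poisson arrivals, so $\mathbb E_y[f(Y_t)^2;\,\tau>t]$ grows at most polynomially in $t$. By Cauchy–Schwarz, the lower bound tends to zero as $t\to\infty$. ∎

## References

[1] B. Berg, M. Harchol-Balter, B. Moseley, W. Wang and J. Whitehouse. Optimal resource allocation for elastic and inelastic jobs. *SPAA*, 2020. arXiv:2005.09745.

[2] B. Berg, B. Moseley, W. Wang and M. Harchol-Balter. Asymptotically optimal scheduling of multiple parallelizable job classes. arXiv:2404.00346, 2024.

[3] Z. Li, M. Harchol-Balter and B. Berg. Mean field optimal core allocation across malleable jobs. arXiv:2602.01411, 2026.

[4] R. Xie, Z. Scully, R. Righter and I. Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735, 2026.

[5] G. Weiss and M. Pinedo. Scheduling tasks with exponential service times on non-identical processors to minimize various cost functions. *Journal of Applied Probability* 17, 1980.

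[6] T. Kämpke. Optimal scheduling of jobs with exponential service times on identical parallel processors. *Operations Research* 37(1), 1989.

[7] C.-S. Chang, R. Nelson and M. Pinedo. Scheduling two classes of exponential jobs on parallel processors: structural results and worst-case analysis. *Advances in Applied Probability* 23, 1991.

[8] S. Meyn and R. Tweedie. Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Advances in Applied Probability* 25, 1993.

[9] P. Glynn and S. Meyn. A Liapounov bound for solutions of the Poisson equation. *Annals of Probability* 24, 1996.
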